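\documentclass[10pt,conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{Monotonicity in the Constraint Horizon of Linear Quadratic Model Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work, we study a conjecture of Do Nascimento, Wang, Papachristodoulou and Margellos: enforcing state constraints over more predicted steps should not raise the closed-loop cost of Model Predictive Control (MPC). We determine exactly when it holds for linear quadratic problems with unconstrained inputs, an infinite prediction horizon, and convex, possibly moving, safe sets. It holds for all such sets if and only if a weighted norm $\sigma$ of the unconstrained closed-loop matrix is at most one. Each added step then multiplies the optimality gap by at most $\min\{1,2\sigma^2\}$, and with two or more inputs no factor below $\sigma^2$ is valid. For every controllable plant with fewer inputs than states, the conjecture fails completely: a moving safe set can assign arbitrary costs, no smaller than the optimal one, to any finite list of constraint horizons. The counterexamples carry over to static polytopes and long finite prediction horizons once two autonomous states are appended. We also give an explicit counterexample for the double integrator with a static polygon.
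\end{abstract}

\section{Introduction}
A predictive controller for a safety-critical system must decide how far ahead to enforce its state constraints. If the safe set is control invariant, a single constrained step keeps the system safe and the optimization feasible. Further steps enlarge the optimization problem, and are added in the hope of better performance. It is therefore natural to ask whether they actually deliver it.

\subsection{Related work}
The effect of a constraint horizon shorter than the prediction horizon was analyzed in \cite{source}. Building on relaxed dynamic programming \cite{gr}, that work bounds the closed-loop cost by a multiple of the open-loop value. The multiple tends to one as the constraint horizon grows, provided a controllability constant $\beta$ stays fixed. In simulations of a double integrator, the true closed-loop cost was also nonincreasing in the constraint horizon. The general validity of this pattern is posed as a conjecture in \cite[Sec.~V]{source}.

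Performance estimates cannot decide this question, even tight ones such as \cite{gpsw,kzg}, because two upper bounds do not order two costs. For the prediction horizon, monotonicity was disproved by a counterexample in \cite{dm}. For unconstrained linear quadratic problems, \cite{yu} estimates how the average cost changes with one more disturbance prediction, and \cite{cbh} computes how much the first input can change with the horizon. We are not aware of a result that identifies the plants for which the constrained closed-loop cost is monotone.

Our sufficiency proof is related to two earlier ideas. The online algorithms of \cite{lql,ssr} are designed so that each step of lookahead buys one iteration of a first-order method. We show that exact MPC, without redesign, performs a sweep of over-relaxation. The resulting condition is an analogue of the Ostrowski--Reich condition for that method \cite{ostrowski}.

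\subsection{Main contributions}
We consider linear dynamics, quadratic costs, unconstrained inputs and convex safe sets that may move with time. Unless stated otherwise, the prediction horizon is infinite.

First, we show that one matrix inequality, written $\sigma\le1$, is necessary and sufficient for the conjecture to hold for all safe sets. The criterion is the same at every constraint horizon. When it holds, every horizon steers the state to the origin, provided some safe trajectory has finite cost. When $\sigma<1$, the optimality gap contracts geometrically at a rate that involves neither $\beta$ nor the safe set. For two or more inputs, a lower bound matches this rate within a factor of two.

Second, we show that for every controllable underactuated plant and all positive definite weights, the costs at finitely many horizons can be prescribed freely above the optimum. One horizon can be exactly optimal while the next is worse by any factor.

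Finally, we treat finite prediction horizons. Single integrators satisfy the conjecture whenever the number of unconstrained steps is held fixed. The counterexamples persist in the setting of \cite{source}, with static compact constraints and a long fixed prediction horizon, after two autonomous states are appended. For the double integrator we give one that needs no extra states.

Section~\ref{sec:form} sets up the problem, Section~\ref{sec:main} states and proves the criterion, Section~\ref{sec:app} treats static safe sets, and Section~\ref{sec:con} lists what remains open.

\section{Monotonicity in the constraint horizon - Problem formulation}\label{sec:form}
Consider the system and stage cost
\begin{align*}
x(k+1)&=Ax(k)+Bu(k),\\
l(x,u)&=x^\top Qx+u^\top Ru,
\end{align*}
with $x\in\R^n$ and $u\in\R^m$. Throughout, $(A,B)$ is stabilizable, $B$ has full column rank, and $Q,R\succ0$. We write $|\cdot|$ for the Euclidean norm and $|x|_S^2=x^\top Sx$.

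\begin{definition}
A \emph{safe tube} is a sequence $(\X_k)_{k\ge0}$ of nonempty closed convex sets such that each $x\in\X_k$ admits an input with $Ax+Bu\in\X_{k+1}$. A trajectory is \emph{safe} if $x(k)\in\X_k$ for all $k$. An \emph{instance} is a safe tube with a state $x_0\in\X_0$ for which the infimum $J^*$ of $\sum_{k\ge0}l(x(k),u(k))$ over safe trajectories from $x_0$ is finite.
\end{definition}

A constant safe tube is a convex control invariant set. Given a prediction horizon $N\le\infty$ and a finite constraint horizon $1\le M\le N$, the controller solves at time $k$
\begin{equation}\label{eq:mpc}
\begin{aligned}
\min\ &\sum_{i=0}^{N-1}l(x(i|k),u(i|k))\\
\text{s.t. }&x(i+1|k)=Ax(i|k)+Bu(i|k),\\
&x(0|k)=x(k),\\
&x(i|k)\in\X_{k+i},\quad i=1,\dots,M,
\end{aligned}
\end{equation}
and applies the first input. The problem is recursively feasible and has a unique solution. Let $J^N_M$ be the infinite-horizon cost of the closed loop from $x_0$, and let $J_M:=J_M^\infty$. The conjecture asks whether $J^N_{M+1}\le J^N_M$.

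\begin{remark}
Here $M$ counts the constrained predicted states, so problem (2) of \cite{source} has $M=N-\tilde N+1$. Taking $N=\infty$ isolates the effect of the constraints. It gives the same controller as any finite $N\ge M$ with the Linear Quadratic Regulator (LQR) value function as terminal cost.
\end{remark}

Let $P\succ0$ be the stabilizing solution of the algebraic Riccati equation, and set
\begin{align*}
H&=R+B^\top PB,& K&=-H^{-1}B^\top PA,\\
F&=A+BK,& D&=BH^{-1/2}.
\end{align*}
In terms of $v=H^{1/2}(u-Kx)$, the dynamics are $x^+=Fx+Dv$, and $l(x,u)=|x|_P^2-|x^+|_P^2+|v|^2$. Hence every trajectory satisfies
\begin{equation}\label{eq:square}
\sum_{k\ge0}l(x(k),u(k))=|x_0|_P^2+\sum_{k\ge0}|v_k|^2 .
\end{equation}
Indeed, if either side is finite then $x(k)\to0$, since $Q\succ0$ and $F$ is Schur stable. For $N=\infty$, problem \eqref{eq:mpc} therefore minimizes $\sum_{i<M}|v(i|k)|^2$ subject to the $M$ state constraints.

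\begin{definition}
With $G=BH^{-1}B^\top=DD^\top$, let
\[
\sigma=\inf\{s\ge0:\ FGF^\top\preceq s^2G\}\in[0,\infty].
\]
\end{definition}

The number $\sigma$ is finite exactly when $\ran B$ is invariant under $F$, or equivalently under $A$. In that case $FD=D\Phi$ for a Schur stable $\Phi\in\R^{m\times m}$, and $\sigma=\|\Phi\|$. Every controllable plant with $m<n$ has $\sigma=\infty$.

\section{Main results}\label{sec:main}
\subsection{Monotonicity criterion}
For $0\le\sigma\le1$, define
\begin{equation}\label{eq:theta}
\theta(\sigma)=\frac{\sigma^2(3-\sigma)}{2-2\sigma+\sigma^2+\sigma^3}\le\min\{1,2\sigma^2\}.
\end{equation}
The denominator exceeds the numerator by $2(1-\sigma)^2(1+\sigma)$, so $\theta(\sigma)<1$ for $\sigma<1$. The bound $2\sigma^2$ amounts to $(1-\sigma)(2\sigma-1)\le2\sigma^3$. The left side is nonpositive for $\sigma\le1/2$ and never exceeds $1/8$.

\begin{theorem}\label{th:main}
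Fix $A,B,Q,R$ and any $M\ge1$. Then $J_{M+1}\le J_M$ holds for every instance if and only if $\sigma\le1$. More precisely:
\begin{enumerate}
\item[(a)] If $\sigma\le1$, every instance has $J_M<\infty$ and
\[
J_{M+1}-J^*\le\theta(\sigma)\,(J_M-J^*).
\]
\item[(b)] If $0<\sigma<\infty$ and $m\ge2$, then for every $\varrho<\sigma^2$ some instance has $J^*<J_M<\infty$ and
\[
J_{M+1}-J^*\ge\varrho\,(J_M-J^*).
\]
\item[(c)] If $\sigma=\infty$, then for every $L\ge1$ and all reals $c_1,\dots,c_L\ge c^*>0$, some instance has $J_j=c_j$ for $j\le L$ and $J_j=J^*=c^*$ for $j>L$.
\end{enumerate}
\end{theorem}

We discuss the statement before proving it. The equivalence follows from (a)--(c), because $1<\sigma<\infty$ forces $m\ge2$: a Schur stable scalar has modulus below one. In (a), finiteness of $J_M$ implies convergence to the origin. Thus these plants need no minimal constraint horizon of the kind required by \cite[Thm.~1]{source}. Part (c) does not contradict that theorem, whose constant $\beta$ depends on the safe set.

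The criterion takes a simple form when $B$ is invertible. Put
\[
\hat R=B^{-\top}RB^{-1},\qquad\Lambda=Q+A^\top\hat RA .
\]
Then $G^{-1}=\hat R+P$, and the Riccati equation reads $P=\Lambda-F^\top G^{-1}F$. Since $\sigma\le1$ is equivalent to $F^\top G^{-1}F\preceq G^{-1}$,
\begin{equation}\label{eq:crit}
\sigma\le1\iff\hat R+2P\succeq\Lambda .
\end{equation}
As $P\succeq Q$, single integrators ($A=I$) satisfy \eqref{eq:crit} for all weights. Full actuation alone is not enough. For $A=\left[\begin{smallmatrix}0&2\\0&0\end{smallmatrix}\right]$, $B=R=I$ and $Q\to0$, we have $P\to0$ and $\sigma\to2$.

Sufficiency has a counterpart for finite $N$. Let $|x|^2_{P_N}$ be the optimal unconstrained $N$-step cost.

\begin{proposition}\label{pr:finite}
Let $B$ be invertible and $1\le M\le N<\infty$. If $\hat R+2P_N\succeq\Lambda$, then $J^{N+1}_{M+1}\le J^N_M$ for every instance. The condition always holds when $A=I$.
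\end{proposition}

The case $M=N$ is ordinary state-constrained MPC without terminal conditions.

\subsection{Proof of the upper bounds}
Let $\sigma<\infty$. Every trajectory has the form $x(k)=F^kx_0+D\zeta_k$, with $\zeta_0=0$ and $\zeta_{k+1}=\Phi\zeta_k+v_k$. It is safe when each $\zeta_k$ lies in the nonempty closed convex set
\[
C_k=\{\zeta\in\R^m:\ F^kx_0+D\zeta\in\X_k\}.
\]
By \eqref{eq:square}, its cost is $|x_0|_P^2+E(\zeta)$, where
\[
E(\zeta)=\sum_{k\ge0}|\zeta_{k+1}-\Phi\zeta_k|^2 .
\]
In these coordinates, the value of the horizon-$M$ problem at time $k$ and state $\xi\in\R^m$ is
\[
W_k(\xi)=\min_{\xi'}\ |\xi'-\Phi\xi|^2+f_k(\xi').
\]
Here $f_k$ is the indicator of $C_{k+1}$ plus the finite convex value of the remaining $M-1$ steps. Write the minimizer as $\Phi\xi-r_k(\xi)$.

We use two standard facts about a proper closed convex function \cite[Ch.~12]{bc}. Its Moreau envelope is convex and differentiable, with gradient given by the proximal residual, and this residual is firmly nonexpansive. In our notation,
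\begin{gather}
\nabla W_k(\xi)=2\Phi^\top r_k(\xi),\label{eq:grad}\\
\langle r_k(\xi)-r_k(\xi'),\Phi(\xi-\xi')\rangle\ge|r_k(\xi)-r_k(\xi')|^2.\label{eq:firm}
\end{gather}

The next lemma turns any safe sequence into the closed loop with horizon $M+1$, one state at a time.

\begin{lemma}\label{lem:ex}
Let $y$ be the closed loop with horizon $M+1$, and let $w$ be a safe sequence with $w_0=0$ and $E(w)<\infty$. Set $e_k=y_k-w_k$ and
\[
\Delta_k=|\Phi e_k|^2-|e_k|^2+2\langle\Phi w_k-w_{k+1}-r_k(y_k),\Phi e_k\rangle .
\]
Then $E(y)\le E(w)+\liminf_{T\to\infty}\sum_{k=1}^T\Delta_k$.
\end{lemma}
\begin{proof}
Let $h^k=(y_0,\dots,y_k,w_{k+1},w_{k+2},\dots)$, so that $h^0=w$. Passing from $h^{k-1}$ to $h^k$ changes two terms of $E$.

By dynamic programming, $y_k$ minimizes $|\xi-\Phi y_{k-1}|^2+W_k(\xi)$ over $\xi\in C_k$. Since $w_k\in C_k$, \eqref{eq:grad} gives
\[
\langle y_k-\Phi y_{k-1}+\Phi^\top r_k(y_k),e_k\rangle\le0 .
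\]
The first term therefore changes by
\begin{align*}
&|y_k-\Phi y_{k-1}|^2-|w_k-\Phi y_{k-1}|^2\\
&\qquad=2\langle y_k-\Phi y_{k-1},e_k\rangle-|e_k|^2\\
&\qquad\le-2\langle r_k(y_k),\Phi e_k\rangle-|e_k|^2 .
\end{align*}
The second changes by
\begin{align*}
&|w_{k+1}-\Phi y_k|^2-|w_{k+1}-\Phi w_k|^2\\
&\qquad=2\langle\Phi w_k-w_{k+1},\Phi e_k\rangle+|\Phi e_k|^2 .
\end{align*}
Thus $E(h^k)-E(h^{k-1})\le\Delta_k$. The first $T$ terms of $E(y)$ sum to at most $E(h^T)$, and the claim follows.
\end{proof}

We can now prove Theorem~\ref{th:main}(a).

\begin{proof}
Let $z$ and $y$ be the closed loops with horizons $M$ and $M+1$. Let $z^*$ be any safe sequence with $z_0^*=0$ and $E(z^*)<\infty$, and put $\delta=z^*-z$.

We first show that $E(z)<\infty$ for $M=1$. In this case $z_{k+1}$ is the projection of $\Phi z_k$ onto $C_{k+1}$. Let $v,v^*$ be the inputs of $z,z^*$. The projection inequality and $\sigma\le1$ give
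\[
|\delta_{k+1}|^2+|v_k|^2\le|\Phi\delta_k+v_k^*|^2\le(|\delta_k|+|v_k^*|)^2 .
\]
Let $\|\cdot\|_T$ be the $\ell^2$ norm over $k<T$. Summation yields
\[
\|v\|_T^2\le2\|\delta\|_T\|v^*\|_T+\|v^*\|_T^2 .
\]
Also $\|\delta\|_T\le(\sum_{j\ge0}\|\Phi^j\|)(\|v\|_T+\|v^*\|_T)$, where the series converges because $\Phi$ is Schur stable. Hence $\|v\|_T$ is bounded in $T$.

It now suffices to prove the inequality in (a) when $E(z)<\infty$, since finiteness then follows by induction on $M$. Apply Lemma~\ref{lem:ex} to $w=z+\tau\delta$ with $\tau\in[0,1]$, which is safe by convexity. With $\bar\delta_k=\Phi\delta_k-\delta_{k+1}$,
\[
\Phi w_k-w_{k+1}=r_k(z_k)+\tau\bar\delta_k,\qquad y_k-z_k=e_k+\tau\delta_k .
\]
For $\rho_k=r_k(y_k)-r_k(z_k)$, inequality \eqref{eq:firm} gives
\[
\langle\rho_k,\Phi e_k\rangle\ge|\rho_k|^2-\tau\langle\rho_k,\Phi\delta_k\rangle\ge-\tfrac14\tau^2\sigma^2|\delta_k|^2 .
\]
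Consequently
\[
\Delta_k\le-(1-\sigma^2)|e_k|^2+2\tau\sigma|\bar\delta_k||e_k|+\tfrac12\tau^2\sigma^2|\delta_k|^2 .
\]
Taking $\tau=0$ gives $E(y)\le E(z)$, which settles $\sigma=1$.

For $\sigma<1$, maximize the last bound over $|e_k|$. Then use $\sum|\bar\delta_k|^2=E(\delta)$ and $\sum|\delta_k|^2\le E(\delta)/(1-\sigma)^2$ to obtain
\[
E(y)\le E(w)+b\tau^2E(\delta),\quad b=\frac{\sigma^2}{1-\sigma^2}+\frac{\sigma^2}{2(1-\sigma)^2}.
\]
Since $E$ is a quadratic form,
\[
E(w)=(1-\tau)E(z)+\tau E(z^*)-\tau(1-\tau)E(\delta).
\]
The choice $\tau=1/(1+b)$ cancels the terms in $E(\delta)$ and gives $1-\tau=\theta(\sigma)$. Taking the infimum over $z^*$ completes the proof.
\end{proof}

The same exchange argument proves Proposition~\ref{pr:finite}.

\begin{proof}
We work in the original coordinates. A step from $\xi$ to $\xi'$ costs $\ell(\xi,\xi')=|\xi|_Q^2+|\xi'-A\xi|_{\hat R}^2$. Let $z$ and $y$ be the closed loops with horizons $(N,M)$ and $(N+1,M+1)$. We may assume that $z$ has finite cost.

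Let $V_k(\xi)$ be the value of \eqref{eq:mpc} with horizons $(N,M)$, which is finite on $\R^n$. Completing squares along the Riccati recursion writes the objective as $|\xi|^2_{P_N}$ plus squares of linear functions of $\xi$ and the inputs. Hence $V_k-|\cdot|_{P_N}^2$ is convex.

Fix $k\ge1$ and let $d=y_k-z_k$. The state $y_k$ minimizes $\psi=\ell(y_{k-1},\cdot)+V_k$ over $\X_k$. Strong convexity gives
\[
\psi(y_k)-\psi(z_k)\le-d^\top(\hat R+P_N)d .
\]
Next, $\Gamma=\ell(\cdot,z_{k+1})-V_k$ attains its minimum at $z_k$, because the states planned from $z_k$ form a feasible plan from any other state. The function
\[
t\mapsto\Gamma(z_k+td)-\Gamma(z_k)-t^2d^\top(\Lambda-P_N)d
\]
is concave on $\R$, vanishes at $0$, and is bounded below by a multiple of $t^2$. Its supergradient at $0$ must be zero, so the function is nonpositive. At $t=1$,
\[
\Gamma(y_k)-\Gamma(z_k)\le d^\top(\Lambda-P_N)d .
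\]
Adding the two bounds shows that replacing $z_k$ by $y_k$ does not increase $\psi+\Gamma=\ell(y_{k-1},\cdot)+\ell(\cdot,z_{k+1})$. The costs of the sequences $(y_0,\dots,y_k,z_{k+1},\dots)$ are therefore nonincreasing in $k$, and we conclude as in Lemma~\ref{lem:ex}. The last claim follows from $P_N\succeq Q$.
\end{proof}

\subsection{Proof of the lower bounds}
Both constructions use safe sets that are moving lines. For Theorem~\ref{th:main}(b), we arrange that each of the two controllers makes exactly one suboptimal decision.

\begin{proof}
Fix $\varepsilon>0$. Choose unit vectors $a_1,\dots,a_{M+2}\in\R^m$ with $|\Phi a_1|=\sigma$ such that, for $1\le k\le M+1$,
\begin{gather*}
\Phi a_k=\phi_ka_{k+1}+n_k,\qquad n_k\perp a_{k+1},\\
0<\phi_k\le\sigma,\qquad 0<\varepsilon_k:=|n_k|^2\le\varepsilon .
\end{gather*}
To do so, take $a_{k+1}$ close to $\Phi a_k/|\Phi a_k|$ but outside both $\ker\Phi$ and the span of $\Phi a_k$. These are proper subspaces, since $\sigma>0$ and $m\ge2$.

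Let $t_k=0$ for $k<M$, let $t_M=1$, and leave $t_{M+1}$ free. Put $p_1=0$ and $p_{k+1}=\Phi p_k+t_kn_k$. For any $x_0$, take $\X_0=\{x_0\}$,
\[
\X_k=F^kx_0+D(p_k+\R a_k),\qquad1\le k\le M+2,
\]
and $\X_k=\R^n$ afterwards. This is a safe tube. Writing $\zeta_k=p_k+s_ka_k$, stage $0$ of $E$ costs $s_1^2$, and stage $k$ costs
\[
(s_{k+1}-\phi_ks_k)^2+\varepsilon_k(s_k-t_k)^2,\qquad1\le k\le M+1 .
\]
Both controllers and the optimal trajectory pay nothing at later stages.

Given $s_k=s$, the optimal cost of stages $k,\dots,M$ is $\kappa_ks^2-2\lambda_ks$ plus a constant. Here $\kappa_{M+1}=\lambda_{M+1}=0$ and
\begin{equation}\label{eq:rec}
\kappa_k=\varepsilon_k+\frac{\phi_k^2\kappa_{k+1}}{1+\kappa_{k+1}},\qquad
\lambda_k=\varepsilon_kt_k+\frac{\phi_k\lambda_{k+1}}{1+\kappa_{k+1}},
\end{equation}
with minimizer $s_{k+1}=(\phi_ks+\lambda_{k+1})/(1+\kappa_{k+1})$. Define $\kappa_k^*,\lambda_k^*$ likewise for stages $k,\dots,M+1$, starting from $\kappa^*_{M+2}=\lambda^*_{M+2}=0$.

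By \eqref{eq:rec}, all $\kappa_k$ and $\kappa_k^*$ lie in $[0,\bar\kappa]$, where $\bar\kappa=\varepsilon\sum_{j=0}^M\sigma^{2j}$. Moreover $\lambda_1>0$, and $\lambda_1^*$ is a nonconstant affine function of $t_{M+1}$. Choose $t_{M+1}$ so that $\lambda_1^*=0$. The optimal trajectory then starts with $s_1^*=0$ and $s_2^*=\lambda_2^*/(1+\kappa_2^*)$.

With horizon $M$, the problem at time $0$ involves no nonzero $t_k$, so $s_1=0$. At time $1$ the controller picks $s_2=\lambda_2/(1+\kappa_2)$. From time $2$ on it sees all remaining constraints and acts optimally. By \eqref{eq:rec}, $\lambda_1-\lambda_1^*=\phi_1(s_2-s_2^*)$, so
\[
J_M-J^*=(1+\kappa_2^*)(s_2-s_2^*)^2=(1+\kappa_2^*)\frac{\lambda_1^2}{\phi_1^2}>0 .
\]
With horizon $M+1$, the controller picks $s_1=\lambda_1/(1+\kappa_1)$ and acts optimally from time $1$ on. Hence
\[
J_{M+1}-J^*=(1+\kappa_1^*)\frac{\lambda_1^2}{(1+\kappa_1)^2}.
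\]
Since $\phi_1^2=\sigma^2-\varepsilon_1$, the ratio of the two gaps is at least $(\sigma^2-\varepsilon)/(1+\bar\kappa)^3$. This tends to $\sigma^2$ as $\varepsilon\to0$.
\end{proof}

For Theorem~\ref{th:main}(c), underactuation lets the safe set make the first decision irreversible.

\begin{proof}
Since $\sigma=\infty$, there is a unit vector $a\in\R^m$ with $FDa\notin\ran D$. Let $d_0=0$ and
\[
d_{k+1}=Fd_k+\alpha_kDa,\qquad0\le k\le L,
\]
with nonzero scalars $\alpha_k$. Choose $\alpha_0,\dots,\alpha_{L-1}$ in turn so that $Fd_{k+1}\notin\ran D$. This excludes at most one value of each. For any $\alpha_L$, we then have $d_2,\dots,d_{L+1}\notin\ran D$.

Given scalars $t_0,\dots,t_L$, put $p_0=x_0$ and $p_{k+1}=Fp_k-t_k\alpha_kDa$. Let $\X_k=p_k+\R d_k$ for $k\le L+1$, and $\X_k=\R^n$ afterwards. For $0\le k\le L$,
\begin{multline*}
F(p_k+sd_k)+Dv\\=p_{k+1}+sd_{k+1}+D\big(v-(s-t_k)\alpha_ka\big).
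\end{multline*}
Hence this is a safe tube. At time $0$, the safe inputs are $v_0=(s-t_0)\alpha_0a$ with $s\in\R$ free. At each time $1\le k\le L$, the only safe input is $v_k=(s-t_k)\alpha_ka$ with the same $s$, because $d_{k+1}\notin\ran D$. Afterwards every controller applies $v=0$.

Let $\Omega_j=\sum_{k<j}\alpha_k^2$. A controller with horizon $j\le L+1$ minimizes $\sum_{k<j}\alpha_k^2(s-t_k)^2$ at time $0$, and so commits to
\[
s_j=\Omega_j^{-1}\sum_{k<j}\alpha_k^2t_k .
\]
All horizons $j\ge L+1$ commit to $s_{L+1}$, which is optimal. These weighted means can be prescribed freely by setting
\[
t_k=(\Omega_{k+1}s_{k+1}-\Omega_ks_k)/\alpha_k^2,\qquad\Omega_0s_0:=0 .
\]
Take $s_{L+1}=0$ and $s_j=\sqrt{(c_j-c^*)/\Omega_{L+1}}$ for $j\le L$. By \eqref{eq:square},
\begin{align*}
J^*&=|x_0|_P^2+\sum_{k=0}^L\alpha_k^2t_k^2,\\
J_j-J^*&=\Omega_{L+1}s_j^2=c_j-c^*,\qquad j\le L .
\end{align*}
As $\alpha_L\to\infty$, all $s_j$ tend to zero. So do $t_k$ for $k<L$ and $\alpha_L^2t_L^2=\Omega_L^2s_L^2/\alpha_L^2$. Fix $\alpha_L$ so that $\sum\alpha_k^2t_k^2\le c^*$. This sum does not depend on $x_0$, so we can choose $x_0$ to make $J^*=c^*$.
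\end{proof}

\section{Application: Static Safe Sets}\label{sec:app}
The upper bounds apply in particular to static convex safe sets. We now bring the counterexamples into the setting of \cite{source}, which has a static compact control invariant set, a compact input set and a finite prediction horizon.

\subsection{Polytopic realization}
Append to the plant the autonomous state $\chi_k=(2^{-k},4^{-k})$, generated by $\chi^+=\operatorname{diag}(1/2,1/4)\chi$. Add $\eta|\chi|^2$ to the stage cost, with any $\eta>0$. This leaves $\sigma$ unchanged and adds $12\eta/5$ to the cost of every trajectory.

\begin{proposition}\label{pr:static}
Take an instance from the proof of Theorem~\ref{th:main}(b) or (c), and any $\bar M\ge1$. There are a polytope $\X\subset\R^{n+2}$ and a box $\mathcal U\subset\R^m$, each with the origin in its interior, with the following properties. The set $\X$ is control invariant with inputs in $\mathcal U$. From $(x_0,\chi_0)\in\X$, the optimal safe cost is $J^*+12\eta/5$. For each $M\le\bar M$, the closed-loop cost of MPC with these constraints equals $J_M+12\eta/5$ for $N=\infty$, and converges to this value as $N\to\infty$.
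\end{proposition}
\begin{proof}
In these instances $\X_0,\dots,\X_T$ are affine for some $T$, and the later sets equal $\R^n$. We may assume $\bar M\ge T$, so that the optimal trajectory is one of the closed loops.

Consider first the moving sets. The feedback of \eqref{eq:mpc} is affine, with coefficients continuous in the tail weight $P_{N-M}$, which tends to $P$. From time $T$ on it is linear, with gain tending to $K$. Thus $J_M^N\to J_M$. For $M\le\bar M$ and all large $N$, including $N=\infty$, the closed-loop states and the optimal values of \eqref{eq:mpc} are uniformly bounded. As $Q,R\succ0$, so are all predicted states and inputs. Let $\mathcal S$ be a cube containing these states.

Set $Y_0=\{x_0\}$. For $1\le k\le T$, choose a polytope $Y_k$ with $\X_k\cap\mathcal S\subseteq Y_k\subseteq\X_k$ that contains a successor of each vertex of $Y_{k-1}$. Take a cube centred at the origin that contains $\mathcal S$ and $FY_T$, and let $Y_{T+1}$ be the convex hull of its images under $F^j$, $j\ge0$. This set is $F$-invariant. It is a polytope because all but finitely many images lie in the cube.

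Let $Z$ be the box with corners $(\pm2^{-T-2},\pm4^{-T-2})$, and define
\[
\X=\conv\Big((Y_{T+1}\times Z)\cup\bigcup_{k=0}^{T+1}(Y_k\times\{\chi_k\})\Big).
\]
Every vertex of $\X$ has a successor in $\X$. Let $\mathcal U$ be a box around the origin containing the corresponding inputs and all the predicted inputs above. By linearity, $\X$ is control invariant.

For $k\le T$, consider the affine function
\[
(\chi^{(1)},\chi^{(2)})\mapsto\chi^{(2)}-2^{1-k}\chi^{(1)}+4^{-k}.
\]
It equals $(2^{-j}-2^{-k})^2$ at $\chi_j$, and is at least $4^{-k}(1-\frac12-\frac1{16})>0$ on $Z$. Hence the slice of $\X$ at $\chi_k$ is exactly $Y_k$. For $k>T$, the slice contains $Y_{T+1}\supseteq\mathcal S$. The new constraints therefore imply the old ones and are satisfied by the old minimizers. All the closed loops considered are unchanged.
\end{proof}

In particular, the strict inequalities $J_{M+1}>J_M$ persist for every sufficiently large fixed $N$.

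\subsection{Double integrator example}
The conjecture was suggested by a double integrator. For this plant, a static counterexample without extra states can be checked by hand. Let
\[
p^+=p+q,\qquad q^+=q+u,\qquad l=p^2+4q^2+4u^2 .
\]
Then $P=\left[\begin{smallmatrix}4&4\\4&12\end{smallmatrix}\right]$, $H=16$ and $K=(-\frac14,-1)$. Let $\X$ be the polygon
\[
-4\le p\le400,\quad-4\le p+q\le400,\quad2p+3q\ge-48 .
\]
It contains the origin in its interior, and the input $u=-q$ shows that it is control invariant. Start from $x_0=(332,-236)\in\X$.

With $w=u-Kx$, the cost is $|x_0|_P^2+16\sum w_k^2$, and
\[
p_{k+2}=p_{k+1}-\tfrac14p_k+w_k,\qquad p_0=332,\quad p_1=96 .
\]
Safety at times $1$, $2$ and $3$ requires $p_2\ge16$, $p_3\ge-4$ and $p_4\ge-4$, respectively. In terms of the inputs,
\begin{equation}\label{eq:three}
w_0\ge3,\quad w_0+w_1\ge7,\quad3w_0+4w_1+4w_2\ge41 .
\end{equation}
We solve each MPC problem using only the visible inequalities in \eqref{eq:three}, and then check the other constraints.

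For $M=1$, the inequalities are met one at a time, which gives $w=(3,4,4,0,\dots)$. By Cauchy--Schwarz, this sequence minimizes $\sum w_k^2$ under the third inequality alone. It is therefore optimal, and every $M\ge3$ reproduces it.

For $M=2$, the first plan is $w_0=w_1=7/2$. At time $1$ the constraints are $w_1\ge7/2$ and $w_1+w_2\ge61/8$, which give $w_1=w_2=61/16$. This plan is then kept.

In every plan above, $p_2\in\{16,33/2\}$, and each constrained $p_3$ is $-4$ or $-59/16$. The later constrained positions are $p_{4+j}=-(4+cj)2^{-j}\in[-4,0]$, with $c=4$ or $c=69/32$. All the omitted constraints therefore hold. The resulting costs are as follows.

\begin{center}
\begin{tabular}{|c|c|c|}
\hline
$M$&$(w_0,w_1,w_2)$&$J_M-|x_0|_P^2$\\\hline
$1$&$(3,\,4,\,4)$&$656$\\\hline
$2$&$(7/2,\,61/16,\,61/16)$&$661.125$\\\hline
$\ge3$&$(3,\,4,\,4)$&$656$\\\hline
\end{tabular}
\end{center}

The loss is small, but it shows that the one-step safety filter can be exactly optimal while the two-step controller brakes too early.

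The inequality persists for finite $N$. The solution of \eqref{eq:mpc}, a strongly convex quadratic program, is continuous in $x\in\X$ and in $P_{N-M}$. Near the origin it is linear, with gain tending to $K$. Since the closed loops above converge to the origin, $J^N_M\to J_M$, and $J_2^N>J_1^N$ for all large $N$. A sufficiently large input box is never active.

\section{Conclusion}\label{sec:con}
For linear quadratic MPC with unconstrained inputs and an infinite prediction horizon, the conjecture of \cite{source} holds for all convex safe tubes exactly when $FGF^\top\preceq G$. For controllable underactuated plants, the costs at finitely many constraint horizons obey no relation beyond being at least the optimal cost.

Three questions remain open. The first is the exact contraction factor, which for $m\ge2$ and $\sigma\le1$ lies between $\sigma^2$ and $\theta(\sigma)$. The second is the criterion when only static sets in the original state space are allowed. There $\sigma\le1$ is sufficient, but we have not shown it to be necessary. The third concerns active input constraints and barrier conditions with a decay rate. Both couple consecutive states and are not covered by our upper bounds.

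\end{document}
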